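\documentclass[12pt,a4paper]{article}

\usepackage{amsfonts, amsmath, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tail}{\overline{\Lambda}}

\title{A de Finetti theorem for generalized R\'enyi statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Generalized R\'enyi statistics are the order statistics of an iid sample
only when their scaled spacings are exponential. We ask when they are the
order statistics of an iid sample from a \emph{random} distribution.
For nonnegative scaled spacings $Z$ with finite mean, we prove that this
happens for every sample size if and only if $1/E e^{-sZ} = E(1+Bs)^r$
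for some $r \in (0,1]$ and some nonnegative random variable $B$.
The random distribution is constructed from a bivariate stable
subordinator. For $r<1$ it is singular and has no tail index, although the
Hill estimator is unbiased. For all other laws of $Z$, large samples stay
at a positive total variation distance from the mixtures of iid laws, and
the distance tends to one whenever the Hill estimator has smaller variance
than in the Pareto case.
\end{abstract}

\section{Introduction and main results}

Consider independent identically distributed (iid) nonnegative random
variables $Z, Z_1, Z_2, \ldots$ with mean $\gamma \in (0,\infty)$ and
Laplace transform $L(s) = E e^{-sZ}$. Kevei and Viharos \cite{KV}
introduced the \emph{generalized R\'enyi statistics}
\begin{equation} \label{eq:X}
X_{k,n} = \sum_{j=1}^k \frac{Z_j}{n+1-j}, \quad k = 1, \ldots, n,
\end{equation}
and proposed $W_{k,n} = C e^{X_{k,n}}$, with $C>0$, as a model for ordered
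heavy-tailed data. Write $\mu_n$ for the law of
$(X_{\delta_1,n}, \ldots, X_{\delta_n,n})$, where
$(\delta_1, \ldots, \delta_n)$ is a uniform random permutation independent
of the $Z$'s. For exponential $Z$, R\'enyi's representation \cite{Renyi}
says that $\mu_n$ is a product of exponential laws. By
\cite[Theorem 1]{KV}, any fixed number of coordinates are asymptotically
iid exponential for every $Z$. As noted there, it follows that the
exponential case is the only one in which the model is an iid model.

The law $\mu_n$ is always exchangeable, so the next question is whether its
dependence can be explained by a latent factor. A law on $[0,\infty)^n$ is
\emph{conditionally iid} if it equals $E F^{\otimes n}$ for some random
probability measure $F$. For which $Z$ is $\mu_n$ of this form?
De Finetti's theorem does not apply, because in general $\mu_n$ is not a
marginal of $\mu_{n+1}$.

Let $d_n$ be the total variation distance from $\mu_n$ to the set of
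conditionally iid laws, normalized so that $0 \le d_n \le 1$. Recall that a
\emph{Cox process} directed by a random measure $M$ is, given $M$, a
Poisson process with intensity measure $M$. Our main result is the
following.

\begin{theorem} \label{thm:main}
The sequence $d_n$ is nondecreasing, and the following are equivalent.
\begin{itemize}
\item[(i)] $\mu_n$ is conditionally iid for every $n$.
\item[(ii)] $\liminf_{n \to \infty} d_n = 0$.
\item[(iii)] There is a Cox process on $[0,\infty)$, a.s.~finite and not
a.s.~empty, such that for every $n \geq 1$, given that it has $n$ points,
its ordered points are distributed as $(X_{1,n}, \ldots, X_{n,n})$.
\item[(iv)] For some $r \in (0,1]$ and some random variable $B \geq 0$
with $E B = \gamma / r$,
\begin{equation} \label{eq:class}
L(s) = \frac{1}{E (1+Bs)^r}, \quad s \geq 0.
\end{equation}
\end{itemize}
\end{theorem}

Every pair $(r,B)$ with $r \in (0,1]$, $B \geq 0$ and $0 < EB < \infty$
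defines a distribution through \eqref{eq:class}. The value $r=1$ gives the
exponential law, while each $r<1$ gives an infinite dimensional family.

The latent factor can be written down. For $r<1$ let $\eta$ be the stable
subordinator with $E e^{-z \eta_t} = e^{-t z^r}$, and obtain a second
subordinator $\zeta$ by multiplying the jumps of $\eta$ by independent
copies of $B$. For $r = 1$ take $\eta_t = t$ and $\zeta_t = \gamma t$. Put
\begin{equation} \label{eq:Lambda}
\Lambda(A) = \int_0^\infty e^{-\eta_t} \ind(\zeta_t \in A) \, dt,
\qquad F = \frac{\Lambda}{|\Lambda|},
\end{equation}
where $\ind$ is the indicator function and $|\cdot|$ denotes total mass.
By \emph{weighting} with a nonnegative random variable $V$ we mean
replacing $dP$ by $V dP / EV$.

\begin{theorem} \label{thm:repr}
Assume \eqref{eq:class}, and define $\Lambda$ and $F$ by \eqref{eq:Lambda}.
\begin{itemize}
\item[(i)] We have $E \Lambda^{\otimes n} = (n!)^{1-r} \mu_n$ for every $n$.
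Thus, after weighting with $|\Lambda|^n$, an iid sample of size $n$ from
$F$ has law $\mu_n$. After weighting with $e^{|\Lambda|}$, the Cox process
directed by $\Lambda$ is as in Theorem \ref{thm:main} (iii), and it has $n$
points with probability proportional to $(n!)^{-r}$.
\item[(ii)] If $M$ directs any Cox process as in Theorem \ref{thm:main}
(iii), then the law of $M/|M|$ given $M \neq 0$ and the law of $F$ are
mutually absolutely continuous.
\item[(iii)] If $r < 1$, then a.s.~$F$ is continuous and singular, and
$w \mapsto F(\log w, \infty)$ is not regularly varying with any negative
index.
\end{itemize}
\end{theorem}

Condition (i) of Theorem \ref{thm:main} cannot be reduced to a bounded
range of sample sizes.

\begin{theorem} \label{thm:finite}
For each $n$ there is a law of $Z$ such that $\mu_1, \ldots, \mu_n$ are
conditionally iid, but $\lim_{m \to \infty} d_m > 0$.
\end{theorem}

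\smallskip

Deciding which members of an exchangeable family are conditionally iid is
known as the infinite extendibility problem. Mai \cite{Mai} surveys the
solved cases, which include spherical, $\ell_1$-norm symmetric,
Marshall--Olkin and min-stable laws. To our knowledge the problem has not
been considered for \eqref{eq:X}.

The closest earlier result concerns the unweighted sums
$Z_1 + \cdots + Z_k$. By the theorem of Kingman \cite{Kingman}, in the
general form given by Grandell \cite{Grandell}, they form a Cox process if
and only if $1/L - 1$ is the Laplace exponent of a subordinator. The gamma
case was studied by Yannaros \cite{Yannaros}. The class \eqref{eq:class} is
strictly smaller than Kingman's, see Example \ref{ex:mix}. The reason is
that the scale of a spacing in \eqref{eq:X} depends on the number of sample
points above it, whereas $F$ has to be chosen before the sample is drawn.
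This number becomes a second Laplace variable $z$, and
\eqref{eq:class} says that $z^r / L(s/z)$ is the Laplace exponent of a
\emph{bivariate} subordinator.

Subordinators also underlie the neutral to the right distributions of
Doksum \cite{Doksum} and the regenerative compositions of Gnedin and Pitman
\cite{GP}. From \cite{GP} we borrow the device of restarting a random set
at its first point beyond an independent exponential level. In these works
the samples of different sizes are consistent, so a common directing object
is available from the start. In our proof it has to be constructed first.
The computation behind Theorem \ref{thm:repr} (i) is the standard one for
the moments of exponential functionals, see Carmona et al.~\cite{CPY} and
Bertoin and Yor \cite{BY}. The main work is the necessity of
\eqref{eq:class}, for which we continue moment identities analytically in
the sample size, and then let the sample size tend to zero.

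\smallskip

Section \ref{sect:stat} contains examples and statistical consequences.
The proofs are collected in Section \ref{sect:proofs}.

\section{Statistical consequences} \label{sect:stat}

We write $\sigma^2 = \var(Z) \leq \infty$.

\subsection{Parametric models}

The following necessary conditions are easy to check.

\begin{corollary} \label{cor:nec}
If \eqref{eq:class} holds with $r<1$, then
\[
P(Z \leq x) \sim \frac{x^r}{\Gamma(1+r) E B^r}, \quad x \downarrow 0,
\qquad
\sigma^2 = \gamma^2 + r(1-r) E B^2 \geq \frac{\gamma^2}{r}.
\]
In particular, $\lim_{n \to \infty} d_n > 0$ if $P(Z=0)>0$, or if $Z$ is not
exponential and has a density which is bounded near zero.
\end{corollary}

\begin{example}
Let $Z$ be gamma with shape $r$ and mean $\gamma$, as in
\cite[Example 2]{KV}. For $r \leq 1$, \eqref{eq:class} holds with the
constant $B = \gamma / r$, so $d_n = 0$ for all $n$. For $r = 1/2$ the
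measure $F(dx)$ is proportional to $e^{-x/(2\gamma)} dl_x$, where $l$ is
Brownian local time at zero. For $r > 1$ we have $d_n \to 1$, by Theorem
\ref{thm:test} below.
\end{example}

\begin{example}
Take $r = 1/2$ and $P(B=0) = P(B=1) = 1/2$. Then
$L(s) = 2/(1+\sqrt{1+s})$. This is not a gamma law, and every $\mu_n$ is
conditionally iid.
\end{example}

\begin{example} \label{ex:mix}
A mixture of two different exponential laws belongs to Kingman's class and
has $\sigma > \gamma$. Its density is bounded, so $\mu_n$ is not
conditionally iid for large $n$.
\end{example}

\subsection{Hill's estimator}

With $W_{0,n} = C$, the estimator of Hill \cite{Hill} is
\[
\widehat \gamma_n(k) = \frac{1}{k} \sum_{j=1}^k \log W_{n+1-j,n}
- \log W_{n-k,n}, \quad 1 \leq k \leq n.
\]
As observed in \cite{KV}, it is the average of $k$ of the $Z$'s. Hence it
has mean $\gamma$ and variance $\sigma^2/k$, and for $\sigma < \infty$ it is
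asymptotically normal along any $k_n \to \infty$.

By Theorem \ref{thm:repr}, these properties hold for the exponentials of
an iid sample from a random distribution, even though their conditional
tail is a.s.~not regularly varying with negative index. We stress that
they hold after averaging over $F$, and that the weighting of $F$ depends
on $n$. By Corollary \ref{cor:nec}, the variance is then at least $1/r$
times its value $\gamma^2/k$ for a strict Pareto sample.

\subsection{Comparison with arbitrary iid models}

When $\sigma < \gamma$, the model gives shorter confidence intervals for
$\gamma$ than the classical one, see \cite[Section 2.3]{KV}. We show that
in this case a single test separates the model from all iid samples,
whatever their distribution. The result also covers the uniform and
Bernoulli spacings simulated in \cite{KV}.

\begin{theorem} \label{thm:test}
Assume that $\sigma < \gamma$, or that $Z$ is bounded. Then there are Borel
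sets $A_n \subset \R^n$ such that, as $n \to \infty$,
\[
\mu_n(A_n) \to 1 \quad \text{and} \quad \sup_G G^{\otimes n}(A_n) \to 0,
\]
where $G$ runs through all distributions on $\R$. In particular,
$d_n \to 1$.
\end{theorem}

For the remaining laws outside the class \eqref{eq:class}, Theorem
\ref{thm:main} shows that the limit of $d_n$ is positive. We do not
determine its value.

\section{Proofs} \label{sect:proofs}

The following consequence of \eqref{eq:X} is used several times. For
$1 \leq k < n$,
\begin{equation} \label{eq:restart}
\begin{split}
& (X_{n-k+i,n} - X_{n-k,n})_{i=1}^k \text{ is independent of }
Z_1, \ldots, Z_{n-k}, \\
& \text{and is distributed as } (X_{i,k})_{i=1}^k.
\end{split}
\end{equation}
We also note that the Cox process directed by $M$ is as in Theorem
\ref{thm:main} (iii) if and only if $M$ is a.s.~finite, $P(M \neq 0) > 0$,
and
\begin{equation} \label{eq:cox}
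E \big( e^{-|M|} M^{\otimes k} \big) = k! \, p_k \, \mu_k, \quad k \geq 1,
\end{equation}
with some constants $p_k$. In this case $p_k > 0$ is the probability of
having $k$ points.

We start with a moment formula.

\begin{lemma} \label{lemma:moment}
Let $(\eta, \zeta)$ be any bivariate subordinator, with
$E e^{-z \eta_t - s \zeta_t} = e^{-t \Phi(z,s)}$ and $\Phi(1,0) > 0$, and
define $\Lambda$ by \eqref{eq:Lambda}. Then $\Phi(1,0)/\Phi(1,s)$ is the
Laplace transform of a distribution. If
$\Phi(m,s) = \Phi(m,0) / L(s/m)$ for $m = 1, \ldots, n$ and $s \geq 0$, then
\[
E \Lambda^{\otimes n} = \frac{n!}{\Phi(1,0) \cdots \Phi(n,0)} \, \mu_n,
\]
and $\mu_n$ is conditionally iid.
\end{lemma}

\noindent \emph{Proof.}\
Consider the image of $E \Lambda^{\otimes n}$ under the map which orders the
coordinates and takes their spacings, starting from $0$. With $t_0 = 0$,
its Laplace transform at $(s_1, \ldots, s_n)$ is
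\[
\begin{split}
& n! \int_{0 < t_1 < \cdots < t_n} E \prod_{j=1}^n
e^{-(n+1-j)(\eta_{t_j} - \eta_{t_{j-1}}) - s_j (\zeta_{t_j} - \zeta_{t_{j-1}})}
\, dt_1 \cdots dt_n \\
& = n! \prod_{j=1}^n \frac{1}{\Phi(n+1-j, s_j)}.
\end{split}
\]
The case $n=1$ gives the first claim. The image of $\mu_n$ has Laplace
transform $\prod_j L(s_j/(n+1-j))$. A symmetric measure is determined by
its image, so the formula follows. Weighting with $|\Lambda|^n$ turns it
into $E F^{\otimes n} = \mu_n$.
\qed \medskip

The next lemma lets us pass between sample sizes. To \emph{cut} a sample at
a level $b$ below its maximum, delete the points which are at most $b$,
delete one copy of the smallest remaining point, and subtract its value
from the points that are left.

\begin{lemma} \label{lemma:cut}
Take a conditionally iid sample of size $n$, condition on the event, assumed
to have positive probability, that its maximum exceeds $b$, and cut it at
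$b$. There is a random subprobability measure $G$ such that, given $G$, the
resulting points are generated by $n-1$ independent trials, each giving a
point in $dx$ with probability $G(dx)$, and no point with probability
$1-|G|$.
\end{lemma}

\noindent \emph{Proof.}\
Write the sample as $Q(U_1), \ldots, Q(U_n)$, where $Q$ is the quantile
function of the random distribution $F$, and the $U_i$ are iid uniform and
independent of $F$. Put $u = F(-\infty,b]$, so that $Q(U_i) > b$ if and only
if $U_i > u$. Let $U^*$ be the smallest $U_i$ exceeding $u$. Given $F$,
$U^*$ and its index, the other $U_i$ are iid uniform on
$(0,u] \cup (U^*,1)$. Those in the first interval give no point, and those
in the second give the point $Q(U_i) - Q(U^*)$.
\qed \medskip

\begin{lemma} \label{lemma:equiv}
The sequence $d_n$ is nondecreasing, and conditions (i), (ii) and (iii) of
Theorem \ref{thm:main} are equivalent.
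\end{lemma}

\noindent \emph{Proof.}\
Cutting at $b=-1$ and reordering at random is a Markov kernel. It maps
$\mu_n$ to $\mu_{n-1}$ by \eqref{eq:restart}, and conditionally iid laws to
conditionally iid laws by Lemma \ref{lemma:cut}. Hence $d_{n-1} \leq d_n$,
and (ii) means that $d_n = 0$ for all $n$. If
$E F_j^{\otimes n} \to \mu_n$ as $j \to \infty$, then the measures $E F_j$
are tight, hence so are the laws of the $F_j$, and any distributional limit
point $F$ satisfies $E F^{\otimes n} = \mu_n$. Thus (i) and (ii) are
equivalent. Also, (iii) implies (i), as we see from \eqref{eq:cox} by
weighting with $e^{-|M|} |M|^k$.

Assume (i). We obtain the Cox process by cutting near the maximum. Since
$EZ < \infty$, the three series theorem shows that
\[
S_n = \sum_{j=1}^n \frac{Z_j - E \min(Z,j)}{j}
\]
converges a.s.~to a finite limit $S$. Choose $b$ with $P(S - Z_1 > b) > 0$,
put $b_n = b + \sum_{j \leq n} E \min(Z,j)/j$, and let $K_n$ be the number
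of indices $k$ with $X_{k,n} > b_n$. Reversing the order of
$Z_1, \ldots, Z_n$ gives
\[
P(K_n \geq m) = P \bigg( S_n - b > \sum_{j<m} \frac{Z_j}{j} \bigg),
\quad 1 \leq m \leq n.
\]
As $\sum_j Z_j/j = \infty$ a.s., the sequence $K_n$ is tight. By the choice
of $b$ we also have $\liminf_n P(K_n \geq 2) > 0$.

Put $p_{k,n} = P(K_n = k+1 \mid K_n \geq 1)$. The event $\{K_n = k+1\}$
depends only on $Z_1, \ldots, Z_{n-k}$. So, by \eqref{eq:restart}, the
measure $G_n$ given by Lemma \ref{lemma:cut} at level $b_n$ satisfies
\begin{equation} \label{eq:binom}
\binom{n-1}{k} E \big( (1 - |G_n|)^{n-1-k} G_n^{\otimes k} \big)
= p_{k,n} \, \mu_k, \quad 1 \leq k < n.
\end{equation}
Let $M_n = (n-1) G_n$. Given $G_n$, the number of points after the cut has
mean $|M_n|$ and variance at most $|M_n|$. These numbers are tight, so
$|M_n|$ is tight by Chebyshev's inequality. Considering the probability of
a point beyond $x$, we get
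\[
E \big( 1 - e^{-M_n(x,\infty)} \big) \leq \sum_{k \geq 1} p_{k,n}
P(X_{k,k} > x),
\]
which tends to $0$ as $x \to \infty$, uniformly in $n$. Therefore $M_n$ is
tight in the space of finite measures with the weak topology. Along a
subsequence, $M_n$ converges in distribution to a finite random measure
$M$, and $p_{k,n} \to p_k$ for all $k$, with $\sum_{k \geq 1} p_k > 0$. For
fixed $k \geq 0$,
\begin{equation} \label{eq:poisson}
\sup_{0 \leq p \leq 1} \bigg| \binom{n}{k} p^k (1-p)^{n-k}
- e^{-np} \frac{(np)^k}{k!} \bigg| \to 0, \quad n \to \infty.
\end{equation}
For bounded continuous $f$, the map
$\lambda \mapsto e^{-|\lambda|} \int f \, d\lambda^{\otimes k}$ is bounded
and continuous. So \eqref{eq:binom} converges to \eqref{eq:cox}, and (iii)
holds.
\qed \medskip

We turn to the necessity of \eqref{eq:class}. Call a random measure
$\Lambda$ on $[0,\infty)$ \emph{admissible} if $|\Lambda| > 0$ a.s.,
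$E e^{|\Lambda|} < \infty$, and
\[
E \Lambda^{\otimes k} = c(k) \mu_k, \quad k \geq 1,
\qquad \text{where } c(z) = E |\Lambda|^z.
\]
By \eqref{eq:cox}, the directing measure in (iii) becomes admissible after
weighting with $e^{-|M|} \ind(M \neq 0)$. In the next lemmas $\Lambda$ is an
arbitrary admissible measure, $\tail(x) = \Lambda(x,\infty)$, and
$T, T_1, T_2, \ldots$ are iid standard exponential variables independent of
$\Lambda$. We set $0^z = 0$ for $\re z > 0$. Note that $c(z) \to 1$ as
$z \downarrow 0$. Since $y^x e^{-y} \leq \Gamma(x+1)$ for $x,y>0$, we have
\begin{equation} \label{eq:growth}
c(x) \leq \Gamma(x+1) E e^{|\Lambda|}, \quad x > 0.
\end{equation}
This bound allows us to extend identities from integer to real exponents.

\begin{lemma} \label{lemma:carlson}
If $f$ is analytic for $\re z > 0$, $|f(z)| = O(\Gamma(\re z + 2))$ there,
and $f(k) = 0$ for $k = 1, 2, \ldots$, then $f \equiv 0$.
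\end{lemma}

\noindent \emph{Proof.}\
Carlson's theorem \cite[Section 5.81]{Titchmarsh} states that a function
which is analytic for $\re z \geq 0$, is $O(e^{\kappa |z|})$ there with some
$\kappa < \pi$, and vanishes at $0, 1, 2, \ldots$, is identically zero. It
applies to $f(z+1)/\Gamma(z+3)$ with $\kappa = \pi/2$, because
$|\Gamma(x+iy)| \geq \Gamma(x) (\cosh \pi y)^{-1/2}$ for $x \geq 1/2$, see
\cite[(5.6.7)]{NIST}.
\qed \medskip

\begin{lemma} \label{lemma:diffuse}
Let $\Lambda$ be admissible. Then
\begin{itemize}
\item[(i)] the function $\ell(u) = L(1/u)$ is concave on $(0,\infty)$;
\item[(ii)] $P(Z = 0) = 0$, and a.s.~$\Lambda$ has no atoms and has
unbounded support.
\end{itemize}
\end{lemma}

\noindent \emph{Proof.}\
As $X_{1,k} = Z_1/k$, we have $E \tail(x)^k = c(k) P(Z/k > x)$. Hence, for
$s>0$,
\begin{equation} \label{eq:tail}
E \tail(T/s)^z = c(z) \big( 1 - L(s/z) \big)
\end{equation}
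holds for $z = 1, 2, \ldots$. If $\re z > 0$ then $\re (s/z) > 0$, so both
sides are analytic in $z$ and bounded in modulus by $2c(\re z)$. By
\eqref{eq:growth} and Lemma \ref{lemma:carlson}, \eqref{eq:tail} holds for
all $z > 0$.

(i) By \eqref{eq:tail}, $1 - \ell(u)$ is the limit as
$\varepsilon \downarrow 0$ of $E \tail(T/\varepsilon)^{\varepsilon u}$,
which is convex in $u$.

(ii) Put $q = P(Z=0) < 1$, and let $R$ be the supremum of the support of
$\Lambda$. Letting $z \downarrow 0$ in \eqref{eq:tail} gives
$P(T/s < R) = 1-q$, that is, $E e^{-sR} = q$ for all $s > 0$. So
$R \in \{0, \infty\}$ a.s., and $P(R=0) = q$.

Under $\mu_{k+1}$, the first coordinate is positive and strictly smaller
than all the others exactly when $\delta_1 = 1$, $Z_1 > 0$ and $Z_2 > 0$.
Therefore
\[
E \int_{(0,\infty)} \tail(x)^z \Lambda(dx) = \frac{(1-q)^2 c(z+1)}{z+1}
\]
for $z = 1, 2, \ldots$, and by Lemma \ref{lemma:carlson} for all $z>0$.
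If $R = 0$ the integral vanishes, and if $R = \infty$ then $\tail(x) > 0$
for all $x$. So $z \downarrow 0$ gives $E \tail(0) = (1-q)^2 c(1)$. On the
other hand $E \tail(0) = c(1) \mu_1(0,\infty) = (1-q) c(1)$. Thus $q = 0$
and $R = \infty$ a.s. Finally, $\mu_2$ does not charge the diagonal, so
$\Lambda$ has no atoms a.s.
\qed \medskip

For $y \geq 0$ let $\theta_y \Lambda$ be the measure
$A \mapsto \Lambda(y + A)$ on $[0,\infty)$, and put
\[
D_x = \inf \{ y > x : \Lambda(x,y] > 0 \}, \qquad
\tau_0 = 0, \quad \tau_{N+1} = D_{\tau_N + T_{N+1}}.
\]
These variables are finite by Lemma \ref{lemma:diffuse}. The key step is
that admissibility is restored at the times $\tau_N$.

\begin{lemma} \label{lemma:regen}
Let $\Lambda$ be admissible. For all $z, s > 0$ and $N \geq 0$,
\begin{equation} \label{eq:regen}
E \big( e^{-s \tau_N} \tail(\tau_N)^z \big) = c(z) \psi(z,s)^N, \qquad
\psi(z,s) = 1 - \frac{L((1+s)/z)}{L(s/z)}.
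\end{equation}
\end{lemma}

\noindent \emph{Proof.}\
Fix $x \geq 0$, $s>0$, $k \geq 1$, and a bounded continuous function $f$ on
$[0,\infty)^k$ with $\int f d\mu_k = 0$. Put
$H(y) = \int f \, d(\theta_y \Lambda)^{\otimes k}$. This is continuous in
$y$, since $\Lambda$ has no atoms, and
$|H(y)| \leq \|f\|_\infty |\Lambda|^k$. Define a finite signed measure on
$[0,\infty)$ by
\[
\rho(A) = E \int_{(x,\infty)} e^{-sy} H(y) \ind( \Lambda(x,y] \in A )
\, \Lambda(dy).
\]
For $j \geq 0$ and $n = j+1+k$, the $j$th moment of $\rho$ is $c(n)$ times
the integral of
\[
e^{-sy} f(v_1 - y, \ldots, v_k - y) \,
\ind( y > x; \ x < u_1, \ldots, u_j \leq y; \ v_1, \ldots, v_k \geq y)
\]
with respect to $\mu_n(du, dy, dv)$. There are no ties, so the indicator
describes the event
\[
\{\delta_1, \ldots, \delta_j\} = \{1, \ldots, j\}, \quad
\delta_{j+1} = j+1, \quad X_{1,n} > x,
\]
on which $y = X_{j+1,n}$. Given this event and $Z_1, \ldots, Z_{j+1}$, the
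argument of $f$ has law $\mu_k$, by \eqref{eq:restart}. So all moments of
$\rho$ vanish. Moreover,
$\int e^{m/2} |\rho|(dm) \leq \|f\|_\infty E (|\Lambda|^{k+1} e^{|\Lambda|/2})
< \infty$, where $|\rho|$ is the variation of $\rho$. Hence $\rho = 0$.

For $0 \leq m < \tail(x)$ let $y(m) = \inf\{ y > x : \Lambda(x,y] > m \}$.
This function is right-continuous, $y(0) = D_x$, and $\Lambda(x,y(m)] = m$.
By a change of variables and dominated convergence, as
$\varepsilon \downarrow 0$,
\[
0 = \frac{\rho[0,\varepsilon]}{\varepsilon}
= E \, \frac{1}{\varepsilon} \int_0^{\min(\varepsilon, \tail(x))}
e^{-s y(m)} H(y(m)) \, dm \to E \big( e^{-s D_x} H(D_x) \big).
\]
As $f$ was arbitrary,
$E ( e^{-s D_x} (\theta_{D_x} \Lambda)^{\otimes k} ) = \kappa \mu_k$ with a
constant $\kappa$. To find $\kappa$, integrate $e^{-s \min_i v_i}$ with
respect to both sides. Since $\Lambda(x,D_x] = 0$, we obtain
\[
\kappa L(s/k) = E \int_{(x,\infty)^k} e^{-s \min_i v_i}
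\Lambda^{\otimes k}(dv) = c(k) E \big( e^{-sZ/k} \ind(Z/k > x) \big).
\]
Integrating with respect to $e^{-x} dx$ gives the case $N = 1$ of
\begin{equation} \label{eq:induction}
E \big( e^{-s \tau_N} (\theta_{\tau_N} \Lambda)^{\otimes k} \big)
= c(k) \psi(k,s)^N \mu_k, \quad k \geq 1.
\end{equation}
If \eqref{eq:induction} holds for some $N$, then after weighting with
$e^{-s \tau_N}$ the measure $\theta_{\tau_N} \Lambda$ is admissible and
independent of $T_{N+1}$. Applying the case $N=1$ to it gives
\eqref{eq:induction} for $N+1$.

Taking total masses in \eqref{eq:induction}, we see that
\[
L(s/z)^N E \big( e^{-s \tau_N} \tail(\tau_N)^z \big)
- c(z) \big( L(s/z) - L((1+s)/z) \big)^N
\]
vanishes at the positive integers. It is analytic for $\re z > 0$, and its
modulus is at most $(1+2^N) c(\re z)$. Lemma \ref{lemma:carlson} completes
the proof.
\qed \medskip

\noindent \emph{Proof of Theorem \ref{thm:main}.}\
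By Lemma \ref{lemma:equiv}, it remains to show that (iv) implies (i), and
that (iii) implies (iv).

The pair $(\eta,\zeta)$ defined before \eqref{eq:Lambda} is a bivariate
subordinator with exponent $E(z+Bs)^r$. By Lemma \ref{lemma:moment}, the
right-hand side of \eqref{eq:class} is the Laplace transform of a
distribution, whose mean is $rEB$ by monotone convergence. Under (iv) the
exponent equals $z^r/L(s/z)$, so the same lemma gives (i).

Assume (iii), and let $\Lambda$ be admissible. By Lemma
\ref{lemma:diffuse}, $\ell$ is positive, increasing and concave, and
$\ell(0+) = 0$. Thus
\begin{equation} \label{eq:ratio}
1 \leq \frac{\ell(uz)}{\ell(u)} \leq z, \quad u > 0, \ z \geq 1.
\end{equation}
By the Arzel\`a--Ascoli theorem, along some sequence
$\varepsilon \downarrow 0$ the ratio $\ell(\varepsilon z)/\ell(\varepsilon)$
converges locally uniformly on $(0,\infty)$ to a positive continuous
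function $a(z)$. Fix $t > 0$ and put
$N = \lfloor t/\ell(\varepsilon) \rfloor$. Along this sequence,
\eqref{eq:regen} gives for $z, s > 0$
\[
E \big( e^{-\varepsilon s \tau_N} \tail(\tau_N)^{\varepsilon z} \big)
= c(\varepsilon z) \bigg( 1 -
\frac{\ell(\varepsilon z/(1+\varepsilon s))}{L(s/z)} \bigg)^N
\to e^{-t \Phi(z,s)},
\]
where $\Phi(z,s) = a(z)/L(s/z)$. The left-hand side differs by at most
$E \big| |\Lambda|^{\varepsilon z} - 1 \big| \to 0$ from the Laplace
transform at $(z,s)$ of the nonnegative random vector
\[
\bigg( \varepsilon \log \frac{|\Lambda|}{\tail(\tau_N)}, \
\varepsilon \tau_N \bigg).
\]
By Helly's selection theorem, $e^{-t\Phi}$ is therefore the Laplace
transform of a subprobability measure $\nu_t$ on $[0,\infty)^2$, for every
$t > 0$.

Next we identify $a$. For $z \geq 1$ the function
\[
e^{-t\Phi(1,s)} - e^{-t\Phi(z,s)}
= \int (e^{-u} - e^{-zu}) e^{-sv} \, \nu_t(du,dv)
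\]
is nonnegative and nonincreasing in $s$. Dividing by $t$ and letting
$t \downarrow 0$ shows that the same is true of $\Phi(z,s) - \Phi(1,s)$.
Since $\Phi(1,s) = 1/L(s) \to \infty$, we get
$\Phi(z,s)/\Phi(1,s) \to 1$ as $s \to \infty$. In other words,
\[
\lim_{u \downarrow 0} \frac{\ell(uz)}{\ell(u)} = a(z),
\]
without passing to a sequence. This holds for $z \geq 1$, and then, by
taking reciprocals, for all $z>0$. Hence $a$ is multiplicative, and by
\eqref{eq:ratio}, $a(z) = z^r$ with $0 \leq r \leq 1$. If $r = 0$, then
$\Phi(2,s) - \Phi(1,s) = 1/L(s/2) - 1/L(s) < 0$, which we have just ruled
out. So $0 < r \leq 1$, and
\begin{equation} \label{eq:homog}
\Phi(\lambda z, \lambda s) = \lambda^r \Phi(z,s), \quad \lambda > 0.
\end{equation}

Letting $\lambda \downarrow 0$ shows that the $\nu_t$ are probability
measures. They form a convolution semigroup on $[0,\infty)^2$, so by the
L\'evy--Khintchine formula for multivariate subordinators, see
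e.g.~\cite{BPS},
\[
\Phi(z,s) = \alpha z + \beta s + \int (1 - e^{-zu-sv}) \, \Pi(du,dv),
\]
with unique $\alpha, \beta \geq 0$ and a unique measure $\Pi$ on
$[0,\infty)^2 \setminus \{0\}$ which integrates $\min(1,u+v)$. By
\eqref{eq:homog} and uniqueness, $\alpha = \beta = 0$ unless $r=1$, and
$\Pi(\lambda^{-1} A) = \lambda^r \Pi(A)$. Thus, in polar coordinates, $\Pi$
is the product of $x^{-1-r} dx$ and a finite measure on the segment
$u+v=1$. If $r=1$, integrability forces $\Pi = 0$, so $1/L(s)$ is linear
and (iv) holds with $B = \gamma$. If $r<1$, integrating out $x$ gives
\[
\frac{1}{L(s)} = \Phi(1,s) = \int (u + vs)^r \, \Sigma(du,dv),
\]
with a finite measure $\Sigma$ on the segment. Here
$\int u^r d\Sigma = 1$, and $1/L(s) - 1 \geq \Sigma\{(0,1)\} s^r$. Since
$1/L(s) - 1 \sim \gamma s$ as $s \downarrow 0$, we have
$\Sigma\{(0,1)\} = 0$. So \eqref{eq:class} holds, with $B$ distributed as
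$v/u$ under $u^r \Sigma(du,dv)$. Differentiating at $s=0$, by monotone
convergence, gives $\gamma = rEB$.
\qed \medskip

\noindent \emph{Proof of Theorem \ref{thm:repr}.}\
(i) Lemma \ref{lemma:moment} with $\Phi(m,0) = m^r$ gives the moment
formula. In particular $E e^{|\Lambda|} = \sum_{n \geq 0} (n!)^{-r} < \infty$,
and after weighting with $e^{|\Lambda|}$, \eqref{eq:cox} holds with
$p_k = (n!)^{-r}\big|_{n=k} / E e^{|\Lambda|}$.

(ii) Let $\Lambda'$ be independent of $\Lambda$, and have the law of $M$
weighted with $e^{-|M|} \ind(M \neq 0)$. It is admissible, so for every $k$
the random measures $|\Lambda'| \Lambda$ and $|\Lambda| \Lambda'$ have the
same $k$th moment measure $(k!)^{1-r} E|\Lambda'|^k \mu_k$. Hence the
integrals of a measurable function $f$ with $0 \leq f \leq 1$ with respect
to them have the same moments, which are $O((k!)^2)$ by \eqref{eq:growth}.
By Carleman's criterion for nonnegative variables, the two integrals have
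the same law. So the two random measures have the same Laplace functional,
and thus the same law. Normalizing them shows that $\Lambda'/|\Lambda'|$ is
distributed as $F$. The claim follows, because the weight is positive on
$\{M \neq 0\}$.

(iii) The process $\zeta$ is a stable subordinator with exponent
$s^r E B^r$. It is strictly increasing and its closed range is
Lebesgue-null, so $F$ is continuous and singular. It has infinitely many
jumps larger than $\log 2$. Hence
$F(\log (2w), \infty) = F(\log w, \infty) > 0$ for arbitrarily large $w$.
\qed \medskip

\noindent \emph{Proof of Theorem \ref{thm:finite}.}\
Let $\varphi \geq 0$ be a nonzero continuous function supported in $[1,2]$,
and put $g(y) = (1+y)^{-1} + \varepsilon \varphi(y)$. The functions
$e^{-ju}$, $0 \leq j \leq n$, are linearly independent on $[0,1]$. So there
are bounded functions $f_1, \ldots, f_n$, vanishing outside $[0,1]$, with
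$\int e^{-ju} f_m(u) du = \ind(j=m)$ for $0 \leq j \leq n$. Define
\[
\kappa(u,v) = \frac{1}{v} e^{-u/v}
+ \varepsilon \sum_{m=1}^n \varphi(mv) f_m(u), \quad u, v > 0.
\]
The sum vanishes outside $[0,1] \times [1/n,2]$, so $\kappa \geq 0$ for
small $\varepsilon > 0$. Also $\int e^{-mu} \kappa(u,v) du = g(mv)$ for
$0 \leq m \leq n$. Let $\Pi(du,dv) = \kappa(u,v) v^{-3/2} du \, dv$ and
$\Phi(z,s) = \int (1-e^{-zu-sv}) \Pi(du,dv)$. For $1 \leq m \leq n$,
\[
\Phi(m,s) = \int_0^\infty \big( 1 - e^{-sv} g(mv) \big) v^{-3/2} dv
= \sqrt{m} \, \Phi(1,s/m) < \infty.
\]
Thus $\Pi$ is the L\'evy measure of a bivariate subordinator. By Lemma
\ref{lemma:moment}, $L(s) = \Phi(1,0)/\Phi(1,s)$ defines a law of $Z$ for
which $\mu_1, \ldots, \mu_n$ are conditionally iid. We have
\[
\frac{1}{L(s)} - 1 = \frac{1}{\Phi(1,0)} \int_0^\infty (1 - e^{-sy})
g(y) y^{-3/2} dy,
\]
so $Z$ has finite positive mean, and is not exponential. On the other hand,
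for $r<1$,
\[
E(1+Bs)^r - 1 = \frac{r}{\Gamma(1-r)} \int_0^\infty (1-e^{-sy})
E \big( B^r e^{-y/B} \ind(B>0) \big) y^{-1-r} dy.
\]
Both L\'evy densities are continuous on $(0,\infty)$, but only the second
is real analytic. So \eqref{eq:class} fails, and Theorem \ref{thm:main}
gives $\lim_m d_m > 0$.
\qed \medskip

\noindent \emph{Proof of Corollary \ref{cor:nec}.}\
By dominated convergence, $L(s) \sim s^{-r}/E B^r$ as $s \to \infty$, and
Karamata's Tauberian theorem gives the first relation. The variance is
obtained by differentiating \eqref{eq:class} twice and letting
$s \downarrow 0$. The inequality follows from
$E B^2 \geq (EB)^2 = \gamma^2/r^2$, and the last statement from Theorem
\ref{thm:main}.
\qed \medskip

\noindent \emph{Proof of Theorem \ref{thm:test}.}\
Let $N_h$ be the number of points in $(0,h]$, counted with multiplicity, of
the stationary renewal process with interarrival variable $Z$. Its delay
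has density $P(Z>x)/\gamma$, so
\[
\pi_j := P(N_h \geq j) = \frac{1}{\gamma}
E \min \big\{ Z_1, (h - Z_2 - \cdots - Z_j)_+ \big\}, \quad j \geq 1.
\]
We have $E N_h = h/\gamma$ and $\var(N_h)/h \to \sigma^2/\gamma^3$ as
$h \to \infty$, see e.g.~\cite[Chapter V]{Asmussen}. If $\sigma < \gamma$,
fix $h$ so large that $\var(N_h) < E N_h$. If $Z$ is bounded, fix $h$ so
large that $P(N_h = 0) = 0$. In either case $N_h$ is not mixed Poisson.

Let $q_j(\lambda)$ be the probability that a Poisson variable with mean
$\lambda$ is at least $j$, with $q_j(\infty) = 1$. The set $\mathcal{P}$ of
all sequences $(\int q_j d\rho)_{j \geq 1}$, where $\rho$ is a probability
measure on $[0,\infty]$, is compact in the product topology. It does not
contain $(\pi_j)$, since $\pi_j \to 0$ would force $\rho\{\infty\} = 0$.
Hence there are $J$ and $\varepsilon > 0$ such that
\begin{equation} \label{eq:sep}
\max_{j \leq J} |\pi_j - \pi_j'| > 3 \varepsilon
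\quad \text{for all } (\pi_j') \in \mathcal{P}.
\end{equation}
Put $m = n^{3/4}$, and for $x \in \R^n$ define
\[
R_j(x) = \frac{1}{m} \int_0^m
\ind \big( \# \{ i : y < n x_i \leq y+h \} \geq j \big) \, dy.
\]
Let $A_n = \{ \max_{j \leq J} |R_j - \pi_j| \leq \varepsilon \}$.

Under $G^{\otimes n}$ the count in the integrand is binomial. By
\eqref{eq:poisson}, for large $n$ and all $G$, the numbers
$E R_1, \ldots, E R_J$ are within $\varepsilon$ of the first $J$ terms of an
element of $\mathcal{P}$. Changing one coordinate of $x$ changes $R_j$ by at
most $2h/m$, so the Efron--Stein inequality gives
$\var(R_j) \leq 2nh^2/m^2 \to 0$. By \eqref{eq:sep} and Chebyshev's
inequality, $\sup_G G^{\otimes n}(A_n) \to 0$.

Under $\mu_n$, put $t_k = n X_{k,n}$, $t_0 = 0$, and
$k_n = \lfloor m/\gamma \rfloor$. Uniformly in $k \leq k_n + J$ we have
$t_k - t_{k-1} = Z_k (1 + O(n^{-1/4}))$, so $t_{k_n}/m \to 1$ a.s. Splitting
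the integral at the points $t_k$, we get a.s.
\[
\begin{split}
R_j & = \frac{1}{m} \sum_{k=1}^{k_n}
\min \big\{ t_k - t_{k-1}, (h - t_{k+j-1} + t_k)_+ \big\} + o(1) \\
& = \frac{1}{m} \sum_{k=1}^{k_n}
\min \big\{ Z_k, (h - Z_{k+1} - \cdots - Z_{k+j-1})_+ \big\} + o(1).
\end{split}
\]
This converges to $\pi_j$ by the ergodic theorem, so $\mu_n(A_n) \to 1$.
\qed

\end{document}
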